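# The Number of Kinks of the Efficient (μ, σ²)-Set in the Markowitz Model with Position Limits

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

One unit of capital is to be divided over the securities $1,\dots,n$. No security may receive more than $1/K$, where $K<n$ is a positive integer. A portfolio $X'=(x_1,\dots,x_n)$ is therefore feasible if

$$\sum_{j=1}^n x_j=1,\qquad 0\le x_j\le 1/K. \tag{1.1}$$

Let $M'=(\mu_1,\dots,\mu_n)$ contain the expected returns and let $\mathcal C=(c_{ij})$ be the positive definite covariance matrix. Put $\mu(X)=M'X$ and $\sigma^2(X)=X'\mathcal CX$. The efficient portfolios are the solutions $X(\lambda)$ of

$$\min_X\{\sigma^2(X)-\lambda\mu(X)\mid X\text{ satisfies }(1.1)\},\qquad\lambda\ge0. \tag{1.2}$$

Their $(\mu,\sigma^2)$ points form the efficient frontier. It joins two **end portfolios**, of minimum variance and of maximum expected return. Any other efficient portfolio solves (1.2) on an interval of values $\lambda$, whose endpoints are the one-sided derivatives of the frontier; cf. H.M. Markowitz (1987). If this interval has positive length, the portfolio is a **kink**. The frontier is **differentiable** if it has no kinks.

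For $K=1$ the upper bounds are void. The theorem of J. Kriens, L.W.G. Strijbosch and J. Vörös then implies that all securities held at a kink have the same expected return. Conditions of this type have suggested, since P.H. Dybvig (1984), that kinks are rare. We show that position limits reverse this conclusion, and we count the kinks.

Let the $\mu_j$ be independent draws from one normal distribution. For the efficient portfolios this is the same as choosing the direction of $M$ uniformly. Let $K\to\infty$ at any rate with $K\le n/2$. Assume that the variances $c_{jj}$ stay bounded and that the eigenvalues of $\mathcal C$ stay away from zero. Write $\beta_j$ for the covariance of security $j$ with the equally weighted portfolio of all securities. Then the following holds (theorem 5.1).

a. The expected number of kinks is $K(\kappa+o(1))$, where $\kappa$ is an explicit integral. The count covers the whole frontier if $K/n$ stays away from zero. Otherwise it covers the part on which the suitably scaled slope exceeds any fixed positive level.

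b. The coefficient $\kappa$ stays away from zero iff the spread of the $\beta_j$ does. In that case the probability that the frontier is differentiable tends to zero.

c. Under a nondegeneracy condition, the number of kinks itself, divided by $K$, concentrates at $\kappa$. The condition holds in factor models with a market factor and continuously distributed loadings.

For arbitrary data there is no criterion as simple as the one for $K=1$, unless P = NP (theorem 7.1).

d. There are markets in which all $\binom nK$ equally weighted portfolios of $K$ securities are efficient and all but two are kinks. Deciding whether the frontier under (1.1) is differentiable is coNP-complete.

Section 2 collects deterministic facts and section 3 defines $\kappa$. Section 4 finds the probability that a given slope belongs to a vertex of (1.1), and section 5 counts the kinks. Section 6 discusses earlier work. Section 7 proves d.

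## 2 Kinks and equally weighted portfolios

Put $Y=KX$, $t=2/\lambda$ and $\mathcal Q=\mathcal C/K$, and let $\mathbf 1$ be the vector of ones. For $\lambda>0$ problem (1.2) becomes

$$\Phi(M)=\max\{M'Y-\tfrac t2Y'\mathcal QY\mid \mathbf 1'Y=K,\ 0\le y_j\le1\}, \tag{2.1}$$

with solution $Y(t)$. Let $g=\mathcal CX=\mathcal QY$. By the Kuhn-Tucker conditions, a feasible $Y$ is optimal iff for some number $u$

$$\theta=tg+u\mathbf 1,\qquad y_j=1\text{ if }\mu_j>\theta_j,\qquad y_j=0\text{ if }\mu_j<\theta_j. \tag{2.2}$$

We call the $\theta_j$ **hurdles**. Two consequences of (2.2) will be used. First, $u$ lies between the $K$-th and the $(K+1)$-th largest of the numbers $\mu_j-tg_j$. Second, $Y$ does not change if some of the $\mu_j$ are moved while staying strictly on the same side of their hurdles.

Let $F=\{j\mid 0<y_j<1\}$. As $K$ is an integer, either $|F|\ge2$ or $F$ is empty. In the latter case $Y$ is a **vertex**: it holds $K$ securities with equal weights.

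**Lemma 2.1**
If the $\mu_j$ are distinct, every kink is a vertex.

**Proof**
For $i,j\in F$ we have $\mu_i-\mu_j=t(g_i-g_j)$. At a kink this holds for two values of $t$ with the same $g$, so $\mu_i=\mu_j$. ∎

**Lemma 2.2**
Let the $\mu_j$ be distinct, let $c_{jj}\le\Gamma$, and let all eigenvalues of $\mathcal C$ be at least $1/\Gamma$. Then there are at most $1+\Gamma^2K^2$ kinks. At most
$$1+\tfrac12K\Big(2\Gamma\lambda_0\sum_j|\mu_j|/K\Big)^{1/2}$$
of them solve (1.2) for some $\lambda\le\lambda_0$.

**Proof**
Let $X,X^*$ be successive kinks, optimal at $\lambda<\lambda^*$. Optimality of $X$ gives

$$\sigma^2(X^*)-\sigma^2(X)\ge\lambda\,(\mu(X^*)-\mu(X))+\sigma^2(X^*-X).$$

By lemma 2.1 the last term is at least $2/(\Gamma K^2)$. Adding the corresponding inequality for $X^*$ gives

$$(\lambda^*-\lambda)(\mu(X^*)-\mu(X))\ge4/(\Gamma K^2).$$

So each step raises the variance by at least $2/(\Gamma K^2)$, and the variance never exceeds $\Gamma$. This is the first bound. For the second, sum the square roots of the last inequality and use Cauchy-Schwarz together with $|\mu(X)|\le\sum|\mu_j|/K$. ∎

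## 3 Explicit expressions for a large market

In sections 3 to 5 the data depend on $n$, and limits are taken as $n\to\infty$. For a constant $\Gamma$ we assume:

**(A1)** $K\to\infty$, $K\le n/2$, $c_{jj}\le\Gamma$, and all eigenvalues of $\mathcal C$ are at least $1/\Gamma$.

**(A2)** The $\mu_j$ are independent and have the same nondegenerate normal distribution.

Note that $|c_{ij}|\le\Gamma$, hence $|g_j|\le\Gamma$.

A shift of all $\mu_j$, or a positive rescaling, does not alter the set of kinks. We use this freedom as follows. Put $\alpha=K/n$. Let $q\ge0$ be the upper $\alpha$-quantile of the standard normal law, and let $h$ be the standard normal density at $q$ divided by $\alpha$. Then $h\ge\max(q,\sqrt{2/\pi})$. We take $\mu_j$ normal with mean $-hq$ and variance $h^2$. Its density and tail function are

$$f(x)=\alpha\exp\Big(-\frac{qx}h-\frac{x^2}{2h^2}\Big),\qquad G(x)=\mathrm P(\mu_j>x),\qquad G(0)=\alpha. \tag{3.1}$$

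Fix $T<\infty$ and put $L=2T\Gamma+2$. The letter $c$ denotes positive constants that do not depend on $n$ or on $t\in(0,T]$. On $[-3L,3L]$ we have

$$\alpha/c\le f\le c\alpha,\qquad \alpha/c\le G\le c\alpha,\qquad |f'|\le c\alpha,\qquad 1-G\ge1/c. \tag{3.2}$$

Let $\Omega$ be the event that fewer than $K$ of the $\mu_j$ exceed $L$ and more than $K$ exceed $-L$. Since $G(L)\le\alpha/e$ and $G(-L)\ge(1+1/e)\alpha$, Chernoff's bound gives

$$\mathrm P(\Omega^c)\le2e^{-K/c}. \tag{3.3}$$

On $\Omega$ all hurdles for $t\le T$ lie in $[-2L,2L]$.

Replacing each holding in (2.2) by its expectation leads to the deterministic system

$$\bar y_j=G(\bar\theta_j),\qquad \bar g=\mathcal Q\bar Y,\qquad \bar\theta=t\bar g+\bar u\mathbf 1,\qquad \mathbf 1'\bar Y=K. \tag{3.4}$$

These are the optimality conditions for maximizing the strictly concave function
$$\sum_j\int_0^{y_j}G^{-1}(z)\,dz-\tfrac t2Y'\mathcal QY$$
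over the feasible set of (2.1). The maximum is interior because $G^{-1}$ is infinite at $0$ and $1$. Hence (3.4) has a unique solution, and it is continuous in $t$.

Put $p_j=f(\bar\theta_j)$, $\mathcal P=\operatorname{diag}(p_j)$ and $\Pi=\mathcal P-pp'/\mathbf 1'p$. With $\mathcal I$ the identity matrix, define

$$\pi(t)=\frac1{\det(\mathcal I+t\mathcal Q\Pi)},\qquad \nu(t)=\frac{\sum_{i<j}p_ip_j|\bar g_i-\bar g_j|}{K\sum_jp_j},\qquad \kappa(T)=\int_0^T\pi(t)\nu(t)\,dt. \tag{3.5}$$

It will turn out that $\pi$ is the probability of being at a vertex, and $K\nu$ the rate at which a vertex is left.

Let $\beta=\mathcal C\mathbf 1/n$. For a vector $z$ let $\|z\|$ be the root mean square of its components and $\operatorname{sd}(z)$ their standard deviation.

**Lemma 3.1**
For $0<t\le T$:

1) $|\bar\theta_j|\le2t\Gamma$ and $e^{-ct}\le\pi(t)\le1$;

2) $t\operatorname{sd}(\beta)/c\le\operatorname{sd}(\bar\theta)\le\|\bar\theta\|\le ct\operatorname{sd}(\beta)$;

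3) $\operatorname{sd}(\beta)^2/c\le\nu(t)\le c\operatorname{sd}(\beta)$.

If $K\ge n/\Gamma$, then also $\pi(t)\nu(t)\le c_0t^{-3/2}$ for all $t\ge1$, where $c_0$ depends on $\Gamma$ only.

**Proof**
1) The $\bar\theta_j$ differ by at most $2t\Gamma$, and the average of the $G(\bar\theta_j)$ is $G(0)$. Further, $0\le-\log\pi\le t\operatorname{tr}(\mathcal{QP})\le ct$.

2) Put $z=\bar Y/K-\mathbf 1/n$, so that $\mathbf 1'z=0$ and $z_j=(G(\bar\theta_j)-G(0))/K$. By (3.2),

$$\|\bar\theta\|^2/c\le-z'\bar\theta=-tz'\mathcal Cz-tz'\beta\le ct\|\bar\theta\|\operatorname{sd}(\beta).$$

In the other direction, $\operatorname{sd}(\beta)\le\operatorname{sd}(\bar g)+\Gamma\sum|z_j|$, and
$$\sum|z_j|\le n\operatorname{sd}(z)\le c\operatorname{sd}(\bar\theta)=ct\operatorname{sd}(\bar g).$$

3) By (3.2), $\nu$ is within a constant factor of $n^{-2}\sum_{i<j}|\bar g_i-\bar g_j|$. Now use 2) and $|\bar g_j|\le\Gamma$.

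For the last statement note that

$$1/\pi\ge\operatorname{tr}(t\mathcal Q\Pi)\ge\frac{2t\sum_{i<j}p_ip_j}{\Gamma K\sum_jp_j}.$$

Pairs with $|\bar\theta_i|,|\bar\theta_j|\le\sqrt t$ have $|\bar g_i-\bar g_j|\le2/\sqrt t$, so they contribute at most $\Gamma t^{-3/2}$ to $\pi\nu$. The other pairs contribute at most $2\Gamma\sup_{|x|>\sqrt t}f(x)/\alpha$. This decays exponentially in $t$, because $h$ is now bounded. ∎

For concentration we shall need that nearly all hurdles move with $t$.

**(A3)** For almost every pair $t,t^*>0$ and every sequence $\delta_n\to0$, only $o(n)$ securities satisfy $|\bar\theta_j(t)-\bar\theta_j(t^*)|\le\delta_n$.

By lemma 3.1, 2), this implies $\liminf\operatorname{sd}(\beta)>0$.

**Lemma 3.2**
Assume (A1) and let $\mathcal C=\mathcal{BB}'+\mathcal S$, where $\mathcal B$ has a fixed number of columns and $\mathcal S$ has eigenvalues in $[0,\Gamma]$. Suppose that all entries in the first column of $\mathcal B$ are at least $1/\Gamma$. Suppose also that the empirical distribution of the rows $b_j'$ of $\mathcal B$ converges weakly to a law that gives mass zero to every affine hyperplane. Then (A3) holds.

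**Proof**
Let $t\ne t^*$ and put $m=\mathcal B'\bar Y/K$; a star refers to $t^*$. The Euclidean length of $\mathcal S\bar Y/K$ is at most $\Gamma K^{-1/2}$. So, uniformly in $j$,

$$\bar\theta_j-\bar\theta_j^*=b_j'(tm-t^*m^*)+(\bar u-\bar u^*)+o(1).$$

Suppose (A3) fails along a subsequence. We may assume that the bounded coefficients of this affine function of $b_j$ converge. The zero set of the limit function then has positive mass, so the limit is identically zero. Thus $\bar\theta-\bar\theta^*\to0$ uniformly, which gives $m-m^*\to0$. Together with $tm-t^*m^*\to0$ this forces $m\to0$. But the first component of $m$ is at least $1/\Gamma$. ∎

## 4 The probability of a vertex

In this section $t\in(0,T]$ is fixed. Let $V$ be the event that $Y(t)$ is a vertex, and let $d=\max(|F|-1,0)$. Thus $V=\{d=0\}$.

Let the columns of $\mathcal V$ be an orthonormal basis of the $d$-dimensional space $\{z\mid\mathbf 1'z=0,\ z_j=0\text{ for }j\notin F\}$. Put

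$$\mathcal J=\mathcal V(t\mathcal V'\mathcal Q\mathcal V)^{-1}\mathcal V',\qquad\mathcal R=(t\mathcal Q)^{1/2},$$

with $\mathcal J=0$ on $V$. The function $\Phi$ is convex and piecewise quadratic, with gradient $Y$. On each of the finitely many convex sets of vectors $M$ for which $Y$ lies in the relative interior of a given face, $Y$ is affine with derivative $\mathcal J$. The matrix $\mathcal{RJR}$ is an orthogonal projection of rank $d$. Writing $e_k$ for the $k$-th elementary symmetric function of the eigenvalues, we get

$$e_k(\mathcal{RJR})=\binom dk. \tag{4.1}$$

The deterministic counterpart $\bar{\mathcal J}$ of $\mathcal J$ is defined by

$$\tfrac12v'\bar{\mathcal J}v=\max_{\mathbf 1'z=0}\{v'z-\tfrac12z'(\mathcal P^{-1}+t\mathcal Q)z\}. \tag{4.2}$$

Choose a basis $z_1,\dots,z_{n-1}$ of $\{\mathbf 1'z=0\}$ that is orthonormal for $\mathcal P^{-1}$ and diagonalizes $t\mathcal Q$, with $tz_i'\mathcal Qz_i=\ell_i$. Then $\Pi=\sum z_iz_i'$ and $\bar{\mathcal J}=\sum z_iz_i'/(1+\ell_i)$. The nonzero eigenvalues of $\mathcal R\bar{\mathcal J}\mathcal R$ are $\ell_i/(1+\ell_i)$, and their sum is at most $c$. Hence

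$$\sum_{k\ge0}(-1)^ke_k(\mathcal R\bar{\mathcal J}\mathcal R)=\prod_i(1+\ell_i)^{-1}=\pi(t). \tag{4.3}$$

**Lemma 4.1**
For all $k\geq1$ and all $j$,
$$\mathrm E\Big[1_\Omega\binom dk\Big]\le c^k/k!,\qquad \mathrm P(\Omega,\ j\in F)\le c/n.$$

**Proof**
Take a set $S$ of $k$ securities and fix the other means. The map $M_S\mapsto Y_S$ is the gradient of a convex function and takes values in the unit cube. The area formula therefore gives $\int\det\mathcal J_{SS}\,dM_S\le1$. If $\det\mathcal J_{SS}\ne0$, then $S\subset F$, so on $\Omega$ the means in $S$ lie in $[-2L,2L]$. By (3.2),

$$\mathrm E[1_\Omega\det\mathcal J_{SS}]\le(c\alpha)^k. \tag{4.4}$$

Summing over $S$ yields $\mathrm E[1_\Omega e_k(\mathcal J)]\le(cK)^k/k!$.

For $d\ge1$ the harmonic mean of the nonzero eigenvalues of $\mathcal J$ is
$$d/\operatorname{tr}(t\mathcal V'\mathcal Q\mathcal V)\ge K/(2t\Gamma).$$
Maclaurin's inequality then gives $e_k(\mathcal J)\ge\binom dk(K/(2t\Gamma))^k$, and the first claim follows.

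If $j\in F$, take another $i\in F$ and let $z$ be the difference of the unit vectors $j$ and $i$. Then $\mathcal J_{jj}\ge1/(tz'\mathcal Qz)\ge K/(4t\Gamma)$. Now apply (4.4) with $k=1$. ∎

From here on put $\omega=K^{-1/3}$ and $\delta=K^{-1/20}$.

**Lemma 4.2**
Fix $k$ and $b$. Let $W$ be a nonrandom $(n\times k)$-matrix whose rows satisfy $|W_j|\le\omega$ and $\alpha\sum|W_j|^2\le b$. Uniformly in such $W$:

1) with probability tending to 1, every hurdle vector of every mean vector $M+Ws$, $|s|\le1$, satisfies $\max_j|\theta_j-\bar\theta_j|\le\omega$;

2) there is a random affine function $a(s)$ with
$$\sup_{|s|\le1}\big|\Phi(M+Ws)-a(s)-\tfrac12s'W'\bar{\mathcal J}Ws\big|=O_P(K^{-1/6}).$$

**Proof**
Put $v=Ws$. By duality,

$$\Phi(M+v)=\min_{w,u}\Big\{\tfrac12|w|^2+Ku+\sum_j(\mu_j+v_j-\theta_j)_+\Big\},\qquad\theta=\mathcal Rw+u\mathbf 1,$$

and each hurdle vector comes from a minimizer. Substitute $w=\mathcal R\bar Y+\zeta_1$ and $u=\bar u+\zeta_2/\sqrt K$. Then $\theta_j=\bar\theta_j+r_j'\zeta$, where $r_j$ is the $j$-th column of $\mathcal R$ extended by the entry $K^{-1/2}$. Note that $|r_j|^2\le c/K$.

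Let $\hat y_j=1\{\mu_j>\bar\theta_j\}$ and

$$\phi_j(z)=(\mu_j-\bar\theta_j-z)_+-(\mu_j-\bar\theta_j)_++z\hat y_j.$$

By (3.4), $\Phi(M+v)$ equals an affine function of $v$ plus $\min_\zeta\Psi$, where

$$\Psi=\tfrac12|\zeta_1|^2-\xi'\zeta+\sum_j\phi_j(z_j),\qquad z_j=r_j'\zeta-v_j,\qquad\xi=\sum_j(\hat y_j-\bar y_j)r_j.$$

Here $\mathrm E|\xi|^2\le c$. Let $\bar\Psi$ be obtained by writing $\frac12p_jz_j^2$ in place of $\phi_j(z_j)$. We claim that for each fixed $R$

$$\mathrm E\sup_{|\zeta|\le R,\ |s|\le1}|\Psi-\bar\Psi|=O(K^{-1/6}). \tag{4.5}$$

In this range $|z_j|\le2\omega$ for large $n$, and $\alpha\sum z_j^2=O(1)$. Since $\mathrm E\phi_j(z)=\frac12p_jz^2+O(\alpha|z|^3)$, the expectations contribute $O(\omega)$.

Each $\phi_j$ is 1-Lipschitz and vanishes at $0$. It vanishes on all of $[-2\omega,2\omega]$ unless $j$ belongs to $B=\{j\mid|\mu_j-\bar\theta_j|\le2\omega\}$. Apply symmetrization and then, given $M$, the contraction inequality (M. Ledoux and M. Talagrand (1991), lemma 6.3 and theorem 4.12). With independent random signs $\varepsilon_j$ these give

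$$\mathrm E\sup\Big|\sum_j(\phi_j(z_j)-\mathrm E\phi_j(z_j))\Big|\le4\,\mathrm E\sup\Big|\sum_{j\in B}\varepsilon_jz_j\Big|
\le4R\,\mathrm E\Big|\sum_{j\in B}\varepsilon_jr_j\Big|+4\,\mathrm E\Big|\sum_{j\in B}\varepsilon_jW_j\Big|.$$

As $\mathrm P(j\in B)\le c\alpha\omega$, the right side is $O(\omega^{1/2})$. This proves (4.5).

We have $\sum p_j(\mathcal R\zeta_1)_j^2\le c|\zeta_1|^2$ and $\sum p_j\ge K/c$. So the part of $\bar\Psi$ that is quadratic in $\zeta$ is at least $|\zeta|^2/c$. The coefficient vector of its linear part is $O_P(1)$, uniformly in $s$. For large $R$, with probability close to 1, both $\bar\Psi$ and $\Psi$ are therefore larger on $|\zeta|=R$ than at $\zeta=0$. By convexity all their minimizers lie in $|\zeta|<R$.

This gives 1), because $|r_j'\zeta|\le cRK^{-1/2}$. It also gives $\min\Psi-\min\bar\Psi=O_P(K^{-1/6})$, uniformly in $s$. Finally, $\min_\zeta\bar\Psi$ is a quadratic polynomial in $v$. Its quadratic part is

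$$\min_\zeta\Big\{\tfrac12|\zeta_1|^2+\tfrac12\sum p_j(r_j'\zeta-v_j)^2\Big\},$$

which is the dual form of (4.2). ∎

Let $D$ be a nonrandom set of $n-o(n)$ securities. Call $j$ **hidden** if $j\in D$ and $|\mu_j-\bar\theta_j|<\delta$. Let $M^*$ arise from $M$ by replacing every hidden $\mu_j$ by $\bar\theta_j$. The event $\Omega$ is determined by $M^*$.

**Lemma 4.3**
$\mathrm E\,|\mathrm P(V\mid M^*)-\pi(t)|\to0$. In particular $\mathrm P(V)-\pi(t)\to0$.

**Proof**
Let $Z$ be any function of $M^*$, depending on $n$, with $|Z|\le1$ and $Z=0$ outside $\Omega$. We show that for each $k\ge1$

$$\mathrm E\Big[Z\binom dk\Big]-e_k(\mathcal R\bar{\mathcal J}\mathcal R)\,\mathrm EZ\to0. \tag{4.6}$$

This suffices. Indeed $1_V=\sum_k(-1)^k\binom dk$, and lemma 4.1 allows termwise summation. By (4.3) we obtain $\mathrm E[Z(1_V-\pi)]\to0$. Then take for $Z$ the sign of $\mathrm P(V\mid M^*)-\pi$ on $\Omega$, and use (3.3).

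*Step 1: random directions.* Let $\Xi$ be an $(n\times k)$-matrix of independent standard normal variables, independent of $M$. For positive semidefinite $\mathcal N$ the Cauchy-Binet formula gives $\mathrm E\det(\Xi'\mathcal N\Xi)=k!\,e_k(\mathcal N)$. Put $W^0=\mathcal R\Xi$. By (4.1), the left side of (4.6) times $k!$ is

$$\mathrm E\big[Z\{\det((W^0)'\mathcal JW^0)-\det((W^0)'\bar{\mathcal J}W^0)\}\big]. \tag{4.7}$$

Form $W$ from $W^0$ by setting row $j$ to zero if $j\notin D$ or $|W_j^0|>\omega$. The entries of $W^0$ are normal with variance at most $c/K$, so $\alpha\,\mathrm E\sum|W_j-W_j^0|^2\to0$. Moreover

$$v'\mathcal Jv\le\frac{\Gamma K}t\sum_{j\in F}v_j^2,\qquad v'\bar{\mathcal J}v\le c\alpha|v|^2.$$

By lemma 4.1, on $\Omega$ the Frobenius norms of $\mathcal J^{1/2}W^0$ and $\mathcal J^{1/2}W$ have bounded moments of all orders, and $\mathcal J^{1/2}(W-W^0)\to0$ in mean square. The same holds with $\bar{\mathcal J}$.

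So in (4.7) we may replace the two determinants by
$$\Delta(M)=\det(W'\mathcal JW),\qquad \bar\Delta=\det(W'\bar{\mathcal J}W).$$
At a cost $O(b^{-1/2})$ we may also restrict to the event $\alpha\sum|W_j|^2\le b$. This restriction is understood below, and $b\to\infty$ at the end.

*Step 2: a small displacement.* Choose a smooth function $0\le\chi\le1$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For $|s|\le1$ define $M^s$ by

$$\mu_j^s=\mu_j+\delta\,(Ws)_j\,\chi\big((\mu_j-\bar\theta_j)/\delta\big).$$

For large $n$ this maps each window $|\mu_j-\bar\theta_j|<\delta$ diffeomorphically onto itself. It leaves $M^*$, and hence $Z$, unchanged.

The density of $\mu_j^s$ relative to that of $\mu_j$ is $1+O(|W_j|)$ on the window and 1 elsewhere. The window has probability at most $c\alpha\delta$. Given $W$, the likelihood ratio $\Lambda$ of $M^s$ to $M$ therefore satisfies

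$$\mathrm E(\Lambda-1)^2\le e^{cb\delta}-1\to0.$$

By Cauchy-Schwarz and the moment bounds of step 1, uniformly in $s$,

$$\mathrm E[Z\Delta(M^s)]=\mathrm E[Z\Delta(M)]+o(1),\qquad\mathrm E[1_\Omega\Delta(M^s)^2]=O(1). \tag{4.8}$$

The vectors $M^s$ and $M+\delta Ws$ differ only in components that lie on the same side of $\bar\theta_j$, at a distance larger than $\omega$. By lemma 4.2, 1), with probability tending to 1 they have the same solution $Y$, hence the same $\mathcal J$, for all $|s|\le1$.

*Step 3: averaging over the displacement.* The function
$$\psi(s)=\delta^{-2}\{\Phi(M+\delta Ws)-a(\delta s)\}$$
is convex with Lipschitz gradient. Almost everywhere $\det\nabla^2\psi(s)=\Delta(M+\delta Ws)$. Since $\delta^{-2}K^{-1/6}\to0$, lemma 4.2, 2) shows that $\psi(s)-\frac12s'W'\bar{\mathcal J}Ws\to0$ in probability, uniformly on $|s|\le2$.

If convex functions converge locally uniformly, their Monge-Ampère measures converge weakly (C.E. Gutiérrez (2001), lemma 1.2.3). For $\psi$ this measure is $\det\nabla^2\psi\,ds$. The matrices $W'\bar{\mathcal J}W$ are bounded, so a subsequence argument applies. It shows that the average of $\det\nabla^2\psi$ over the unit ball, minus $\bar\Delta$, tends to 0 in probability.

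By step 2 the same is true for the average of $\Delta(M^s)$. The second part of (4.8) makes this a convergence in mean on $\Omega$. The first part then yields $\mathrm E[Z\Delta(M)]-\mathrm E[Z\bar\Delta]\to0$, which proves (4.6). ∎

## 5 The number of kinks

At a vertex let $S$ be the set of securities held. We use the largest admissible multiplier,
$$U=\min_{i\in S}(\mu_i-tg_i),$$
and let $\iota$ be the security at which the minimum is attained. The vertex is no longer optimal at $t+\eta$ iff

$$(\mu_i-\theta_i)+(\theta_j-\mu_j)<\eta(g_i-g_j)\quad\text{for some }i\in S,\ j\notin S. \tag{5.1}$$

Both terms on the left are nonnegative. So (5.1) involves only securities within $2\Gamma\eta$ of their hurdles.

Let $V'$ be the event that $V$ occurs and $\max|\theta_j|\le2L$. Let $A_\eta(t)$ be the event that both $V'$ and (5.1) occur.

**Lemma 5.1**
Fix $t\in(0,T]$.

1) There are numbers $R_n(t)\in[0,c]$ with $R_n(t)-\pi(t)\nu(t)\to0$ such that
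$$|\mathrm P(A_\eta)-K\eta R_n(t)|\le c(K\eta)^2\qquad(0<\eta\le1/K).$$

2) For fixed $\epsilon\in(0,1]$ and $\eta=\epsilon/K$,
$$|\mathrm P(A_\eta\mid M^*)-\epsilon\,\pi(t)\nu(t)|\le c\epsilon^2+o_P(1).$$

**Proof**
1) For a given set $S$ the vector $g$ is not random. The set is optimal iff the independent variables $\mu_j-tg_j$ are at least as large on $S$ as outside $S$. Put

$$r_i^+=f(\theta_i)/G(\theta_i),\qquad r_j^-=f(\theta_j)/(1-G(\theta_j)).$$

Given $S$ and $U$, the index $\iota$ equals $i\in S$ with probability proportional to $r_i^+$. Given also $\iota$, the other means are independent, each conditioned to lie on its own side of its hurdle. On $V'$, by (3.2), $r_i^+$ is of order 1 and $r_j^-$ is of order $\alpha$.

For $i=\iota$ and a given $j$, inequality (5.1) has probability $\eta r_j^-(g_\iota-g_j)_++O(\alpha\eta^2)$. These events are independent for different $j$. A pair with $i\ne\iota$ requires one further mean in $S$ and one outside $S$ to be within $2\Gamma\eta$ of their hurdles. This has probability $O((K\eta)^2)$. Hence on $V'$

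$$\mathrm P(A_\eta\mid S,U)=\eta\rho+O((K\eta)^2),\qquad\rho=\frac{\sum_{i\in S,\,j\notin S}r_i^+r_j^-(g_i-g_j)_+}{\sum_{i\in S}r_i^+}\le cK. \tag{5.2}$$

Take $R_n=\mathrm E[1_{V'}\rho]/K$.

By lemma 4.2, 1) with $W=0$, with probability tending to 1 all $|\theta_j-\bar\theta_j|\le\omega$. Then $S$ differs from $\hat S=\{j\mid\mu_j>\bar\theta_j\}$ in only $O_P(K\omega)$ securities. Also $g_i-g_j=(\theta_i-\theta_j)/t$. In $\rho/K$ we may therefore replace $\theta,g,S$ by $\bar\theta,\bar g,\hat S$, with error $o_P(1)$.

After this replacement $1\{i\in\hat S\}r_i^+$ has mean $p_i$, and $1\{j\notin\hat S\}r_j^-$ has mean $p_j$. Their variances are $O(\alpha)$. The numerator thus has variance $O(K^3)$ and the denominator has variance $O(K)$. It follows that $1_{V'}(\rho/K-\nu)\to0$ in probability. Lemma 4.3 completes the proof of 1).

2) Let $H$ be the set of hidden securities. Discard the part of $V$ on which one of the following occurs:

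- $\max|\theta_j-\bar\theta_j|>\omega$;
- $|H|>cK\delta$, for a suitable $c$;
- a security outside $H$ is within $2\Gamma\eta$ of its hurdle.

The discarded event is determined by $M^*,S,U$, and its probability tends to 0. For the first two items this follows from lemma 4.2 and Chebyshev's inequality.

If the first item does not occur, the third can only be caused by some $j\notin D$. By the conditional law described in 1), its probability is then at most
$$c\,\mathrm E[1_{V'}|S\setminus D|]/K+c\alpha(n-|D|)/K.$$
This tends to 0, since $\mathrm E[1_{V'}|S\setminus D|]\le(n-|D|)\,G(-2L)$.

Given $M^*$, the hidden means are independent, with density $f$ restricted to their windows. So the computation leading to (5.2) applies to them, with $r_i^+$ and $r_j^-$ both replaced by $(1+o(1))/\delta$. On the retained event it gives

$$\mathrm P(A_\eta\mid M^*,S,U)=\frac{\epsilon}{K\delta\,|S\cap H|}\sum_{i\in S\cap H}\ \sum_{j\in H\setminus S}(g_i-g_j)_++O(\epsilon^2)+o(1).$$

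The sets $S\cap H$ and $H\setminus S$ differ from $\hat S\cap H$ and $H\setminus\hat S$ in $O_P(K\omega)=o_P(K\delta)$ elements. Each $j\in D$ belongs to each of the latter two sets with probability $(1+o(1))\delta p_j$, and different $j$ are independent. As $K\delta\to\infty$, Chebyshev's inequality shows that the main term is $\epsilon\nu+o_P(1)$. Now take the expectation given $M^*$ and apply lemma 4.3. ∎

Let $N(T)$ be the number of kinks that solve (1.2) for some $\lambda\ge2/T$, with the means scaled as in (3.1). Thus $N(\infty)$ is the total number of kinks.

**Theorem 5.1**
Assume (A1) and (A2). Let $0<T<\infty$, or let $T=\infty$ and $K\ge n/\Gamma$. Then:

a. $\mathrm EN(T)/K-\kappa(T)\to0$.

b. $\kappa(T)$ is bounded. It tends to 0 iff $\operatorname{sd}(\beta)\to0$, and it stays away from 0 iff $\operatorname{sd}(\beta)$ does. In the latter case the probability that the frontier is differentiable tends to 0.

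c. If (A3) holds as well, then $\liminf\kappa(T)>0$ and
$$\mathrm E\,\big|N(T)/K-\kappa(T)\big|\to0.$$

**Proof**
First let $T<\infty$. Almost surely the means are distinct, so lemmas 2.1 and 2.2 apply. Define

$$N_\eta=\frac1\eta\int_0^T1_{A_\eta(t)}\,dt.$$

Every vertex is optimal on a closed, possibly empty, interval of values $t$. Only the last stretch of length $\eta$ of that interval can contribute to the integral. Allowing for the two end portfolios, and for one kink whose interval extends beyond $T$, we get

$$N_\eta\le N(T)+2,\qquad\liminf_{\eta\downarrow0}N_\eta\ge N(T)-1\ \text{ on }\Omega. \tag{5.3}$$

a. Take $\eta=\epsilon/K$ in the first inequality. Lemma 5.1, 1) gives
$$\mathrm EN(T)+2\ge K\int_0^TR_n\,dt-c\epsilon K.$$
The second inequality and Fatou's lemma give
$$\mathrm E[1_\Omega N(T)]\le1+K\int_0^TR_n\,dt.$$
By lemma 2.2 and (3.3), $\mathrm E[1_{\Omega^c}N(T)]\to0$. By bounded convergence, $\int_0^TR_n\,dt-\kappa(T)\to0$. Letting $\epsilon\to0$ proves a.

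b. The statements on $\kappa$ follow from lemma 3.1.

Suppose $\liminf\operatorname{sd}(\beta)>0$, and let $c$ be the constant of lemma 3.1, 2) for $T=1$. Take a small $t>0$, and let $t^*$ be either $t/(2c^2)$ or $2c^2t$. Then $\operatorname{sd}(\bar\theta(t)-\bar\theta(t^*))$ stays away from 0. Since the components are bounded, a fixed positive fraction of the securities has $|\bar\theta_j(t)-\bar\theta_j(t^*)|$ above a fixed positive level.

Each of these means falls in the middle third between its two hurdles with probability at least a fixed multiple of $\alpha$. As $n\alpha\to\infty$, one of them does so with probability tending to 1. By lemma 4.2, 1) we then have $Y(t)\ne Y(t^*)$. This holds for a smaller and for a larger $t^*$, so $Y(t)$ is not an end portfolio.

If $Y(t)$ is a vertex, it is almost surely optimal on a neighbourhood of $t$, because the finitely many possible ties at $t$ have probability 0. By lemmas 4.3 and 3.1 there is thus a kink with probability at least $e^{-ct}-o(1)$. Now let $t\downarrow0$.

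c. Positivity follows from b and the observation after (A3). Fix $\epsilon\in(0,1]$, put $\eta=\epsilon/K$, and define
$$I_t=\epsilon^{-1}1_{A_\eta(t)}-\pi(t)\nu(t).$$
Then $N_\eta/K-\kappa(T)=\int_0^TI_t\,dt$.

Take a pair $t,t^*$ as in (A3). Form $M^*$ at the parameter value $t$, using

$$D=\{j\mid|\bar\theta_j(t)-\bar\theta_j(t^*)|>2\delta\}.$$

For hidden $j$, the numbers $\mu_j$ and $\mu_j^*$ lie on the same side of $\bar\theta_j(t^*)$, at a distance larger than $\delta$. Apply lemma 4.2, 1) at $t^*$, together with (2.2) and (5.1). With probability tending to 1, the variable $I_{t^*}$ takes the same value for $M$ and for $M^*$.

We may therefore condition on $M^*$, and both parts of lemma 5.1 give

$$|\mathrm E[I_tI_{t^*}]|\le c\epsilon\,\mathrm E|I_{t^*}|+o(1)\le c\epsilon+o(1).$$

The $I_t$ are bounded for fixed $\epsilon$. Integration over $t$ and $t^*$ yields

$$\limsup\mathrm E\,(N_\eta/K-\kappa(T))^2\le c\epsilon.$$

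By the first inequality in (5.3), and since $\epsilon$ is arbitrary, the negative part of $N(T)/K-\kappa(T)$ tends to 0 in mean. By a, so does the positive part.

Finally let $K\ge n/\Gamma$. Then $\mathrm E\sum|\mu_j|/K$ is bounded. Lemmas 2.2 and 3.1 show that both $\mathrm E[N(\infty)-N(T)]/K$ and $\kappa(\infty)-\kappa(T)$ are $O(T^{-1/2})+O(1/K)$, uniformly in $T\ge1$. All statements thus extend to $T=\infty$. ∎

**Remark 5.1**
Consider the single-index model $\mathcal C=bb'+\sigma_0^2\mathcal I$, with loadings $b_j$ as in lemma 3.2 and $K=o(n)$. Then $f/\alpha$ and $G/\alpha$ tend to $e^{-x}$ locally uniformly. So $\bar y_j$ and $p_j$ become proportional to $e^{-\tau b_j}$, where $\tau=t\,b'\bar Y/K$.

Tilt the limit law of the loadings by $e^{-\tau b}$. Let $m(\tau)$ and $v(\tau)$ be the mean and variance of the tilted law, and let $\gamma(\tau)$ be the mean absolute difference of two independent draws from it. In the limit

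$$t=\tau/m,\qquad\pi=e^{-t\sigma_0^2}/(1+tv),\qquad\nu=m\gamma/2,\qquad dt=(1+tv)\,d\tau/m.$$

Hence, in mean,

$$\frac{N(T)}K\to\frac12\int_0^{\tau_T}e^{-\sigma_0^2\tau/m(\tau)}\,\gamma(\tau)\,d\tau,\qquad\tau_T=T\,m(\tau_T).$$

The count is proportional to the reciprocal of the position limit, and the constant does not depend on how fast $n/K$ grows.

**Remark 5.2**
The effect is not confined to extreme parameters. For $K=n/2$ we have $\pi(t)\ge\exp(-t\operatorname{tr}\mathcal C/n)$. Take an average variance of $0.09$, expected returns with standard deviation $0.1$, and $\lambda=1$ in these original units. The optimal portfolio is then a vertex with asymptotic probability at least $0.23$.

**Remark 5.3**
For $K=o(n)$ we do not count the kinks whose scaled slope tends to 0. Nor does theorem 5.1 cover bounded $K$.

## 6 Relations with earlier results on differentiability

S.A. Ross (1977) held that short-sale restrictions produce no kinks. P.H. Dybvig (1984) showed that they can, but only at portfolios whose securities have equal expected returns. This was developed by J. Vörös (1987), J. Kriens (1989), Kriens, Strijbosch and Vörös, and Vörös, Kriens and Strijbosch (1999). Lemma 2.1 is the same observation, applied to the securities strictly between their bounds.

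The conditions of Kriens, Strijbosch and Vörös cover general linear constraints, one corner portfolio at a time. M.J. Best and R.R. Grauer (1991) also describe kinks under such constraints. These are local results, and we know of no earlier theorem giving the probability or the typical number of kinks. The recent account of T. Schmelzer and T. Hastie (2026) describes the slope as continuous at the corners. Under the hypotheses of theorem 5.1c, this fails at a number of corners proportional to $K$.

Counts of all breakpoints of a solution path are a different matter, since a breakpoint need not be a kink. Exponential examples are due to K.G. Murty (1980) and to B. Gärtner, M. Jaggi and C. Maria (2012). Y. Li and Y. Singer (2018) give a polynomial bound for the Lasso with perturbed data. For a single factor without residual risk, the efficient vertices are $K$-sets of a planar point set. The expected number of these was studied by I. Bárány and W. Steiger (1994).

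Several of our tools are borrowed. The identity (4.1) with $k=1$ is the degrees-of-freedom formula of M. Meyer and M. Woodroofe (2000), stated for portfolios by Schmelzer and Hastie. Lemma 4.2 follows the convexity method of D. Pollard (1991) and K. Knight (1998). Gaussian directions are used in lemma 4.3 as in B.S. Tsirelson's (1985) formula for intrinsic volumes. The idea of letting an exponentially long path search through an NP-complete problem, used below, appears for the simplex method in Y. Disser and M. Skutella (2019).

## 7 The model with arbitrary data

We now drop (A1) to (A3). For $K=1$ every kink is the minimum variance portfolio of a group of securities with equal expected returns. There are at most $n$ such candidates, so differentiability can be decided in polynomial time. A position limit changes this.

**Theorem 7.1**

a. For all $1\le K<n$ there are $M$ and a positive definite $\mathcal C$ such that all $\binom nK$ vertices of (1.1) are efficient, and all but two are kinks.

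b. For rational $M$, rational positive definite $\mathcal C$ and integer $K$, deciding whether the frontier is differentiable is coNP-complete. Computing the number of kinks is #P-hard.

**Proof**
Put $r=36$, $\mu_j=r^{2j}$ and $a_j=r^{3j}/4$. Let $\mathcal D$ be symmetric, with
$$d_{jj}=r^{3j}/2,\qquad d_{ij}=r^{2i+j}\quad(i<j).$$
Scaled to unit diagonal, $\mathcal D$ has off-diagonal entries $2\cdot6^{-|i-j|}$. Their row sums are below $4/5$, so $\mathcal D$ is positive definite. Let $Q(Y)=\frac12Y'\mathcal DY+a'Y$.

For a nonzero 0-1 vector $Y$ put $\lambda_Y=\sum_ir^iy_i$. Then

$$\lambda_Y\mu_j-\frac{\partial Q}{\partial y_j}(Y)=r^{3j}\Big(\frac{y_j}2-\frac14\Big)+\sum_{i<j}(r^{2j+i}-r^{2i+j})\,y_i. \tag{7.1}$$

The last sum lies between $0$ and $r^{3j}/35$. So (7.1) is positive if $y_j=1$ and negative if $y_j=0$. Hence $Y$ minimizes $Q-\lambda M'Y$ over the whole unit cube, for all $\lambda$ near $\lambda_Y$.

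Let $Y^-$ and $Y^+$ be the vertices holding the first $K$ and the last $K$ securities. They are the unique feasible points of lowest and of highest expected return. Let $\mathcal AY=B$ be any system with integer coefficients, possibly empty, that both satisfy. Put $\Lambda=Q(Y^+)+1$.

On the hyperplane $\mathbf 1'Y=K$, the function $Q(Y)+\Lambda|\mathcal AY-B|^2$ differs by a constant from the quadratic form

$$Y'\mathcal CY=\tfrac12(Y+\mathcal D^{-1}a\,\mathbf 1'Y/K)'\,\mathcal D\,(Y+\mathcal D^{-1}a\,\mathbf 1'Y/K)+\Lambda\,|\mathcal AY-B\,\mathbf 1'Y/K|^2+(\mathbf 1'Y)^2.$$

This form is positive definite: the last term is positive off $\mathbf 1'Y=0$, and the first is positive on it for $Y\neq0$. We take its matrix as covariance matrix. Passing from $Y$ to $X$ only rescales $\lambda$.

By (7.1), every vertex that satisfies $\mathcal AY=B$ is optimal on an interval of positive length. In particular $Y^-$ and $Y^+$ are efficient, so they are the end portfolios.

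Conversely, let $Y$ be an efficient vertex. Comparison with $Y^+$ gives $\Lambda|\mathcal AY-B|^2\le Q(Y^+)$, since $Q\ge0$ on the cube. By integrality $\mathcal AY=B$. With lemma 2.1 we conclude that the kinks are exactly the vertices other than $Y^\pm$ that satisfy $\mathcal AY=B$. The empty system gives a.

For b, take an instance of SUBSET SUM with positive integers $w_1,\dots,w_k$, total $w$, and target $0<w_0<w$. Let $K=k+2$ and $n=2K$. Use the system

$$y_i+y_{K+i}=1\quad(i=1,\dots,K),\qquad\sum_{i=1}^kw_iy_i=w_0\,y_{k+1}+(w-w_0)\,y_{k+2}.$$

The only 0-1 solutions with $y_{k+1}=y_{k+2}$ are $Y^-$ and $Y^+$. The other solutions correspond to the subsets with sum $w_0$ and to their complements. The number of kinks is therefore twice the number of solutions of the instance. All data have polynomial length, which proves both hardness statements.

It remains to show that the existence of a kink is in NP. A kink is certified by the face of (1.1) in whose relative interior it lies. On that face it solves a linear system that does not depend on $\lambda$, so it can be computed in polynomial time. Its interval of values $\lambda$ follows from the Kuhn-Tucker conditions by linear programming. One then checks that this interval is bounded, has positive length and does not contain 0. ∎

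## References

Bárány I., Steiger W. (1994), On the expected number of k-sets, Discrete and Computational Geometry 11, p. 243-263.

Best M.J., Grauer R.R. (1991), Sensitivity analysis for mean-variance portfolio problems, Management Science 37, p. 980-989.

Disser Y., Skutella M. (2019), The simplex algorithm is NP-mighty, ACM Transactions on Algorithms 15.

Dybvig P.H. (1984), Short sales restrictions and kinks on the mean variance frontier, Journal of Finance 39, p. 239-244.

Gärtner B., Jaggi M., Maria C. (2012), An exponential lower bound on the complexity of regularization paths, Journal of Computational Geometry 3, p. 168-195.

Gutiérrez C.E. (2001), The Monge-Ampère Equation, Birkhäuser, Boston.

Knight K. (1998), Limiting distributions for L1 regression estimators under general conditions, Annals of Statistics 26, p. 755-770.

Kriens J. (1989), On the differentiability of the set of efficient (μ, σ²) combinations in the Markowitz portfolio selection method, C.W.I. Tract 70, Amsterdam, p. 91-103.

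Kriens J., Strijbosch L.W.G., Vörös J., Differentiability properties of the efficient (μ, σ²)-set in the Markowitz portfolio selection method, Tilburg University.

Ledoux M., Talagrand M. (1991), Probability in Banach Spaces, Springer, Berlin.

Li Y., Singer Y. (2018), The well tempered Lasso, arXiv:1806.03190.

Markowitz H.M. (1987), Mean-Variance Analysis in Portfolio Choice and Capital Markets, Basil Blackwell.

Meyer M., Woodroofe M. (2000), On the degrees of freedom in shape-restricted regression, Annals of Statistics 28, p. 1083-1104.

Murty K.G. (1980), Computational complexity of parametric linear programming, Mathematical Programming 19, p. 213-219.

Pollard D. (1991), Asymptotics for least absolute deviation regression estimators, Econometric Theory 7, p. 186-199.

Ross S.A. (1977), The capital asset pricing model (CAPM), short-sale restrictions and related issues, Journal of Finance 32, p. 177-183.

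Schmelzer T., Hastie T. (2026), The critical line algorithm and the constrained LASSO: one curve, two literatures, arXiv:2609.25704.

Tsirelson B.S. (1985), A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location II, Theory of Probability and its Applications 30.

Vörös J. (1987), The explicit derivation of the efficient portfolio frontier in the case of degeneracy and general singularity, European Journal of Operational Research 32, p. 302-310.

Vörös J., Kriens J., Strijbosch L.W.G. (1999), A note on the kinks at the mean variance frontier, European Journal of Operational Research 112, p. 236-239.
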